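# The Price of a Public Clock in Moving Target Defense: An Exact Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In spatial-temporal moving target defense, a defender chooses the next configuration of a system and how long to keep it. In the Markov Stackelberg model of this problem, that duration depends only on the previous configuration, so the attacker knows it in advance. We ask how much the defender loses by running such a public clock, and we determine the worst-case loss exactly. Let $r$ be the ratio of the longest to the shortest allowed period. In zero-sum games, the worst-case cost ratio between public and secret clocks is the infimum of $b+y$ over all pairs for which the waiting time in an M/D/1 queue with load $1/b$ exceeds $y$ with probability at most $1/r$. This ratio is asymptotic to $\ln r/\ln\ln r$. We obtain exact formulas for general-sum games and for migration costs that obey the triangle inequality, and the tight order for attackers that change attacks within a period. Finally, in zero-sum games with finitely supported attacking times, the best secret clock is found by linear programming, while the best public clock is NP-hard to find.

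## 1 Introduction

Moving target defense (MTD) protects a system by repeatedly changing its configuration. Configurations differ in how quickly they fall to an attack and in how much they cost to deploy. A defender would like to leave a fragile configuration early and keep an expensive one for a long time. However, an attacker who knows how long a configuration will be kept can use that duration to identify it.

Early Stackelberg models of MTD use a fixed period [4, 15]. Li and Zheng [10] add timing by letting each period depend on the configuration just vacated, and they leave periods that depend on the new configuration for future work. Li, Shen and Zheng [9] keep this restriction in their general Markov Stackelberg game (MSG). They argue that the transition probabilities already account for the destination, and that the restriction gives a semi-Markov decision process. In both models the attacker knows when the current period will end. To our knowledge, the cost of this restriction has not been studied.

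**Our contributions.** We determine the exact worst-case ratio between the optimal MSG cost and the optimal cost with secret periods (Theorem 1). The result allows any number of configurations and attacker types, arbitrary attacking times and general-sum payoffs. We then show that an attacker with $k$ attempts per period reduces the ratio, up to constant factors, as though $r$ were $r^{1/k}$ (Theorem 2). These lower bounds on the order of growth hold with exponential attacking times, as used in the experiments of [9]. Last, we show that the restriction makes exact optimization harder (Theorem 3).

## 2 Related Work

The closest works are [9, 10]. Tsodikovich, Venel and Zseleva [16] bound the loss from a different restriction, history independence, in games with switching costs and no timing decision. FlipIt [17] studies covert timing for a single resource, with no configuration to conceal.

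Our upper bound shortens a secret period at random and then announces it. This resembles padding against traffic analysis [13]. Its accounting, a sum over signals of a maximum over secrets, is that of maximal leakage [7]. In our setting, changing a period also changes the migration frequency, and the transitions between configurations must remain balanced. Our lower bound uses a factor-revealing linear program in the sense of [8].

Linear programming over long-run frequencies is classical [5, 12]. Hardness of linear programs with one scalar parameter is also known [1, 2], and binary-expansion reductions of the kind used in Section 6 go back to Matsui [11]. That section adapts these ideas to separate the two clock models.

## 3 Model

We use the model of [9], with time scaled so that the allowed periods form the interval $[1,r]$, where $r>1$.

### 3.1 The Attacker

The system has a finite set $S$ of configurations. There are finitely many attacker types. Type $l$ has prior probability $\pi_l$ and a finite attack set $A_l$. Attack $a$ compromises configuration $j$ after a random time $\xi_{a,j}\in[0,\infty]$. From then until the next migration, the attacker gains $R^l_{a,j}\ge0$ and the defender loses $C^l_{a,j}\ge0$ per unit time.

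Write $w_{a,j}(t)=\mathbb E(t-\xi_{a,j})^+$. Then

$$w_{a,j}(t)/t=\mathbb E(1-\xi_{a,j}/t)^+\quad\text{is nondecreasing in }t. \tag{1}$$

### 3.2 The Defender

Migrating from $i$ to $j$ costs $m_{ij}>0$. An *action* is a joint law $\sigma$ of the next configuration $J$ and its period $T\in[1,r]$. A *policy* assigns an action to every source configuration.

The attacker knows the policy and the source, but not the realization of $(J,T)$. Type $l$ selects an attack $a^l$ maximizing $\mathbb E[R^l_{a,J}w_{a,J}(T)]$ and breaks ties in the defender's favor. The stage cost is

$$c(i,\sigma)=\sum_l\pi_l\,\mathbb E\big[C^l_{a^l,J}\,w_{a^l,J}(T)\big]+\mathbb E\,m_{iJ}.$$

We call the first term the *attack loss*. The cost of a policy is the lower limit of expected total cost divided by expected total time, as the number of stages grows.

### 3.3 Public versus Secret Clocks

An action is *public* if $T$ is constant. Policies made of public actions are exactly the MSG policies of [9]. Let $\lambda_{\rm pub}$ be the infimum of their costs, and let $\lambda_{\rm sec}$ be the infimum over all policies. Both infima also range over initial configurations. The *price of a public clock* is $\lambda_{\rm pub}/\lambda_{\rm sec}$.

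We repeatedly use a telescoping argument. Suppose that $\alpha>0$ and $h\in\mathbb R^S$ satisfy

$$\alpha\,c(i,\sigma)+\mathbb E h_J-h_i\ge\lambda\,\mathbb ET \tag{2}$$

for all $i$ and all actions in some class. Summing along a trajectory shows that every policy using that class costs at least $\lambda/\alpha$.

## 4 The Price of a Public Clock

### 4.1 Assumptions

A game has *mismatch at most* $\kappa\ge1$ if

$$C^l_{a,j}\le R^l_{a,j}\le\kappa\,C^l_{a,j}\qquad\text{for all }l,a,j.$$

The rewards of each type may be rescaled first, since this does not change its behavior. We call the case $\kappa=1$ *zero-sum*.

The migration costs satisfy the *triangle inequality* if $m_{ik}\le m_{ij}+m_{jk}$ for all $i,j,k$. We assume this only where stated.

### 4.2 Additional Notation

For $b>1$, let $U_1,U_2,\dots$ be uniform on $[0,1]$, and let $N$ be a nonnegative integer with $\Pr[N\ge n]=b^{-n}$, all independent. Define

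$$u_b(x)=\Pr[U_1+\dots+U_N>x].$$

This function is positive and nonincreasing. It equals $1$ for $x<0$, is continuous on $[0,\infty)$, and has $u_b(0)=1/b$. Conditioning on $N\ge1$ and on $U_1$ gives

$$b\,u_b(x)=\int_{x-1}^x u_b(v)\,dv\qquad(x\ge0). \tag{3}$$

By the Pollaczek–Khinchine formula, $u_b$ is the tail of the stationary waiting time in an M/D/1 queue with unit service time and load $1/b$ [6]. Erlang's formula [3, 6] gives, for $x\ge0$,

$$u_b(x)=1-\Big(1-\frac1b\Big)\sum_{k=0}^{\lfloor x\rfloor}\frac{((k-x)/b)^k}{k!}\,e^{(x-k)/b}. \tag{4}$$

We use (4) only for numerical values.

Call $(b,y)$ *admissible* if $b>1$, $y\ge0$ and $u_b(y)\le1/r$. Taking infima over admissible pairs, put

$$\Gamma(r)=\inf\,(b+y),\qquad \Gamma_\triangle(r,\kappa)=\inf\,\max\{b,\ \kappa(1+y)\}.$$

### 4.3 Theoretical Analysis

**Theorem 1.** *Fix $r>1$ and $\kappa\ge1$, and consider games with mismatch at most $\kappa$.*

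*(a) The supremum of $\lambda_{\rm pub}/\lambda_{\rm sec}$ is exactly $\kappa\,\Gamma(r)$.*

*(b) Under the triangle inequality, the supremum is exactly $\Gamma_\triangle(r,\kappa)$.*

*(c) As $r\to\infty$, both values are $(1+o(1))\,\kappa\ln r/\ln\ln r$.*

*Both suprema are approached with one attacker type. In (b) the migration costs can also be taken symmetric.*

For the upper bound, we simulate a secret action by a mixture of public ones. For the lower bound, we show that this simulation is optimal and turn a dual certificate into a game. We start with a comparison principle for (3).

**Lemma 1.** *Let $f$ be bounded and measurable on $[-1,y]$. Suppose that $f\ge1$ on $[-1,0)$ and $bf(x)\ge\int_{x-1}^xf$ on $[0,y]$. Then $f\ge u_b$ on $[-1,y]$. The statement also holds with all three inequalities reversed.*

*Proof.* Let $\delta=\sup(u_b-f)$. If $\delta>0$, the hypotheses and (3) give $\delta\le\delta/b$, a contradiction. For the reversed statement, use $f-u_b$. ∎

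### 4.4 The Upper Bound

**Lemma 2.** *There is $h\in\mathbb R^S$ such that every public action satisfies (2) with $\alpha=1$ and $\lambda=\lambda_{\rm pub}$. Under the triangle inequality, $h$ also satisfies $m_{ij}+h_j-h_i\ge0$ for all $i,j$.*

*Proof.* Let $\bar m=\max m_{ij}$ and define

$$(\mathcal Th)_i=\inf_{\sigma\text{ public}}\{c(i,\sigma)-\lambda_{\rm pub}\mathbb ET+\mathbb Eh_J\}.$$

This map is 1-Lipschitz in the maximum norm. Only the migration cost depends on $i$, so the coordinates of $\mathcal Th$ differ by at most $\bar m$. Hence $h\mapsto\mathcal Th-\min_i(\mathcal Th)_i\mathbf 1$ maps $[0,\bar m]^S$ to itself. Brouwer's theorem gives $h$ and a scalar $g$ with $\mathcal Th=h+g\mathbf 1$.

Suppose $g<0$. At each source, choose a public action within $|g|/2$ of the infimum. By telescoping, this policy costs at most $\lambda_{\rm pub}-|g|/(2r)$, which is impossible. Thus $g\ge0$, which proves the first claim.

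The triangle inequality gives $c(i,\sigma)\le m_{ij}+c(j,\sigma)$. Hence $(\mathcal Th)_i\le m_{ij}+(\mathcal Th)_j$, which is the second claim. ∎

Lemma 2 also shows that drawing a random period and announcing it cannot beat $\lambda_{\rm pub}$, because the action is public conditional on the announcement. The ratio we study therefore measures exactly the value of secrecy.

For a finite measure $\sigma$ on $S\times[1,r]$, define

$$F(\sigma)=\sum_l\pi_l\max_{a\in A_l}\int R^l_{a,j}w_{a,j}(t)\,d\sigma(j,t).$$

The attack loss of an action $\sigma$ lies between $F(\sigma)/\kappa$ and $F(\sigma)$.

**Lemma 3.** *Fix a source $i$ and put $d_j=m_{ij}+h_j-h_i$, with $h$ from Lemma 2. Let $\sigma$ be a finite measure whose periods lie in $[\tau_0,\theta\tau_0]\subseteq[1,r]$. If $b>1$, $y\ge0$ and $u_b(y)\le1/\theta$, then*

$$(b+y)F(\sigma)+b\int d_j\,d\sigma\ \ge\ \lambda_{\rm pub}\int t\,d\sigma. \tag{5}$$

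*If all $d_j\ge0$, the coefficient $b+y$ can be replaced by $1+y$.*

*Proof.* Lemma 2 and homogeneity give, for all $q\in\mathbb R^S_{\ge0}$ and $s\in[1,r]$,

$$F(q\otimes\delta_s)+\sum_jq_jd_j\ge\lambda_{\rm pub}\,s\sum_jq_j. \tag{6}$$

Put $s(x)=\tau_0/u_b(x)$. Assign a window $W(t)\subseteq[-b,y]$ to each $t\in[\tau_0,\theta\tau_0]$ as follows.

- If $t\le b\tau_0$, let $W(t)=[-b\tau_0/t,\,0)$.
- If $t>b\tau_0$, let $W(t)=[z-1,z]$, where $z$ is the least point of $[0,y]$ with $u_b(z)=\tau_0/t$. Such a point exists by continuity.

In both cases, using (3) in the second,

$$|W(t)|\ge1,\qquad \tau_0\le s(x)\le t\ \text{ on }W(t),\qquad\int_{W(t)}\frac{t}{s(x)}\,dx=b. \tag{7}$$

For $x\in[-b,y]$ define

$$q^x_k=\int\mathbf 1\{j=k,\ x\in W(t)\}\,\frac{t}{s(x)}\,d\sigma(j,t).$$

If $q^x\ne0$, then $s(x)\in[1,r]$ and (6) applies to $(q^x,s(x))$. By (1), $(t/s)\,w_{a,j}(s)\le w_{a,j}(t)$ whenever $s\le t$. Hence $F(q^x\otimes\delta_{s(x)})\le F(\sigma)$, and

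$$F(\sigma)+\sum_jq^x_jd_j\ge\lambda_{\rm pub}\int t\,\mathbf 1\{x\in W(t)\}\,d\sigma.$$

This also holds when $q^x=0$. Integrating over $x\in[-b,y]$ and using (7) proves (5).

If all $d_j\ge0$, take $W(t)=[-1,0)$ in the first case. All windows then lie in $[-1,y]$. The last integral in (7) is now at most $b$, which suffices because $d_j\ge0$. ∎

Apply Lemma 3 with $\tau_0=1$, $\theta=r$ and an admissible pair. It shows that every action satisfies (2) with potential $bh$, $\lambda=\lambda_{\rm pub}$ and $\alpha=\kappa(b+y)$. Under the triangle inequality we may take $\alpha=\max\{b,\kappa(1+y)\}$. This proves the upper bounds in (a) and (b).

### 4.5 The Lower Bound

We treat (a) and (b) together. Fix $\gamma>0$ smaller than the claimed supremum.

**Lemma 4.** *There are a finite set $G\subset[1,r]$ containing $1$ and $r$, a number $\ell>0$, and numbers $X_t>0$ and $\mu_t$ for $t\in G$, such that*

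$$\sum_{t\in G,\ t\ge s}\Big(X_t-\frac{\mu_tt}{s}\Big)^+\le\ell\qquad(s\in G), \tag{8}$$

$$\sum_tX_t>\gamma\Big(\frac\ell\kappa+\sum_t\mu_t\Big). \tag{9}$$

*In case (a), $\sum_t\mu_t=0$. In case (b), every $\mu_t\ge0$.*

*Proof.* Let $G=\{1,\rho,\dots,\rho^n=r\}$, with $n\ge1$ so large that $\rho\gamma$ is still below the claimed supremum. For $s\le t$ in $G$, consider variables in the cone $0\le z_{st}\le\nu_s$, subject to

$$\sum_s\nu_s\le\frac\gamma\kappa,\qquad\sum_{s\le t}z_{st}\ge1,\qquad\sum_{s\le t}\frac ts\,z_{st}=b\qquad(t\in G). \tag{10}$$

In case (a), $b$ is a free variable. In case (b), we fix $b=\gamma$ and relax the last constraint to "$\le$".

*The system is infeasible.* Suppose it has a solution. Taking $t=1$ gives $b\ge1$ and $\nu_1\ge1$. In case (a) it also gives $\nu_1\ge b$.

Put $Y=\sum_{s>1}\nu_s$. Partition $[-\nu_1,Y)$ into consecutive half-open intervals $I_s$ of lengths $\nu_s$, in increasing order of $s$. Define $f=1$ on the negative axis, $f=1/s$ on $I_s$, and $f(Y)=1/r$.

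Suppose that $x\le Y$ and that all $I_s$ with $s\le t$ lie to the left of $x$. Choose a subset of length $z_{st}$ in each of them. The union has length at least $1$, and $f$ is positive and nonincreasing. Therefore

$$\int_{x-1}^xf\le\sum_{s\le t}\frac{z_{st}}s\le\frac bt.$$

For $x\in I_s$ with $s>1$, use $t=s/\rho$. For $x=Y$, use $t=r$. In both cases $\int_{x-1}^xf\le\rho b\,f(x)$.

Lemma 1 now gives $u_{\rho b}(Y)\le1/r$, so $(\rho b,Y)$ is admissible. In case (a), this implies $\kappa\Gamma(r)\le\kappa\rho(\nu_1+Y)\le\rho\gamma$. In case (b), it implies $\Gamma_\triangle(r,\kappa)\le\max\{\rho\gamma,\kappa(1+Y)\}\le\rho\gamma$. Both contradict the choice of $\rho$.

*The certificate.* By Farkas' lemma, there are multipliers $\ell\ge0$, $X_t\ge0$ and $\mu_t$ for which

$$\ell\Big(\sum_s\nu_s-\frac\gamma\kappa\Big)+\sum_tX_t\Big(1-\sum_{s\le t}z_{st}\Big)+\sum_t\mu_t\Big(\sum_{s\le t}\frac ts z_{st}-b\Big)>0$$

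throughout the cone. In case (a) this holds for every $b$, so $\sum_t\mu_t=0$. In case (b) the $\mu_t$ are nonnegative.

Evaluating at the origin gives (9). To obtain (8), fix $s$ and let $\nu_s\to\infty$, with $z_{st}=\nu_s$ when $X_t>\mu_tt/s$ and all other cone variables zero. Finally, add a small $\delta>0$ to each $X_t$ and add $|G|\delta$ to $\ell$. This makes them positive and preserves (8) and (9). ∎

We now build a game from these numbers. Scale them so that $\sum_tX_t/t=1$, and put

$$p_t=X_t/t,\qquad\beta_t=\ell/X_t,\qquad D_t=\mu_t/p_t.$$

For every $s\in[1,r]$ and every distribution $q$ on $\{t\in G:t\ge s\}$,

$$s\max_tq_t\beta_t+\sum_tq_tD_t\ge s. \tag{11}$$

Indeed, for $s\in G$, (8) gives

$$\sum_tq_t(s-D_t)=\sum_t\frac{sq_t}{X_t}\Big(X_t-\frac{\mu_tt}s\Big)\le s\max_tq_t\beta_t.$$

For other $s$, (11) holds with the same $q$ at both neighboring grid points, and it is affine in $s$.

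**Attacks.** Each configuration $j$ will have a class $t(j)\in G$. There is one attacker type. Its attacks depend on a large constant $K\ge\max_t\beta_t$.

- For each $t\in G$, attack $a_t$ works only against class $t$ and has $R=C=K$. Its attacking time is $0$ with probability $\beta_t/K$, and $t$ otherwise. In a period of length $s$ on class $t$, it earns $\beta_ts+(K-\beta_t)(s-t)^+$.
- A *decoy* works against every class. On class $t$ it has attacking time $t/2$, $R=2\beta_t/|G|$ and $C=R/\kappa$. It can be omitted when $\kappa=1$.

Consider a secret action that draws class $t$ with probability $p_t$ and keeps it for time $t$. Every attack earns exactly $\ell$. By tie-breaking, the attack loss is $\ell/\kappa$. The mean period is $\sum_tX_t$.

**Lemma 5.** *Fix $\varepsilon>0$. For all large $K$, every public action with class distribution $q$ and period $s$ satisfies*

$$\text{attack loss}+\sum_tq_tD_t\ge(1-\varepsilon)s.$$

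*Proof.* Otherwise there are $K_n\to\infty$ and violating pairs $(q^n,s_n)$ converging to some $(q,s)$. Their attack losses are bounded, so the attacker's best rewards are bounded too. This forces $q_t=0$ for $t<s$.

Let $v=s\max_tq_t\beta_t>0$. Against $(q,s)$, the decoy earns

$$\frac1{|G|}\sum_tq_t\beta_t(2s-t)^+.$$

Each summand is at most $v$, and equality requires $t=s$. Since $|G|\ge2$, the decoy earns less than $v$. Its reward is continuous in $(q,s)$ and does not depend on $K$.

Against $(q^n,s_n)$, the best attack $a_t$ earns at least $s_n\max_tq^n_t\beta_t$, which tends to $v$. For large $n$ the attacker therefore chooses some $a_t$, and the attack loss is at least this amount. Passing to the limit contradicts (11). ∎

**Migration costs.** It remains to choose $S$, the costs $m_{ij}$ and a potential $h$ with two properties:

1. $m_{ij}+h_j-h_i\ge D_{t(j)}$ for all $i,j$.
2. Some policy always plays a secret action of the above form, and its long-run migration cost per stage is at most $\sum_t\mu_t+2\varepsilon$.

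In case (b), take $S=G$, $m_{st}=\varepsilon+(D_s+D_t)/2$ and $h_t=D_t/2$. Since $D_t\ge0$, these costs are positive, symmetric and satisfy the triangle inequality. Property 1 is immediate. Independent draws from $p$ cost $\varepsilon+\sum_tp_tD_t=\varepsilon+\sum_t\mu_t$ per stage.

In case (a), some $D_t$ may be negative. Let $S$ consist of the words over $G$ of lengths $1,\dots,H$. The class of a word is its last letter, and its potential is the sum of $D_t$ over its letters. Set

$$m_{ij}=\varepsilon+\big(D_{t(j)}+h_i-h_j\big)^+,$$

which gives property 1.

The policy appends a letter drawn from $p$, at cost $\varepsilon$. From a word $i$ of length $H$, it instead starts a new word, at cost $\varepsilon+h_i^+$. The potential of a newly completed word is a sum of $H$ independent terms with mean $\sum_t\mu_t=0$. Hence $\mathbb Eh_i^+\le\sqrt H\max_t|D_t|$. This is paid once every $H$ stages, so property 2 holds for large $H$.

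Property 1, Lemma 5 and (2) give $\lambda_{\rm pub}\ge1-\varepsilon$. With property 2,

$$\frac{\lambda_{\rm pub}}{\lambda_{\rm sec}}\ge\frac{(1-\varepsilon)\sum_tX_t}{\ell/\kappa+\sum_t\mu_t+2\varepsilon}.$$

By (9), this exceeds $\gamma$ for small $\varepsilon$. Parts (a) and (b) follow.

### 4.6 The Growth Rate

Write $b=(e^\omega-1)/\omega$ with $\omega>0$. The function $e^{-\omega x}$ satisfies (3), so Lemma 1 gives

$$e^{-\omega(y+1)}\le u_b(y)\le e^{-\omega y}.$$

Put $\Lambda=\ln r$. The choice $\omega=\ln\Lambda-\ln\ln\Lambda$ and $y=\Lambda/\omega$ is admissible and has $b=o(\Lambda/\ln\Lambda)$. Hence

$$\Gamma_\triangle(r,\kappa)\le\kappa\Gamma(r)\le(1+o(1))\,\kappa\Lambda/\ln\Lambda.$$

Conversely, every admissible pair has $1+y\ge\Lambda/\omega$. Either $b>\Lambda$, or $\omega\le(1+o(1))\ln\Lambda$. In both cases, $\max\{b,\kappa(1+y)\}\ge(1-o(1))\kappa\Lambda/\ln\Lambda$. This completes the proof of Theorem 1. ∎

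## 5 Attackers with Several Attempts

Against a secret clock, the mere fact that a period has lasted long is informative. We therefore consider a stronger attacker in zero-sum games. He divides the time after each migration into at most $k$ consecutive slots and assigns an attack to each. Every attack starts afresh, and its foothold ends with its slot. A slot $I$ with attack $a$ earns

$$\mathbb E\big[C^l_{a,J}\,w_{a,J}(|I\cap[0,T]|)\big].$$

By (1), splitting a public period never helps him, so $\lambda_{\rm pub}$ is unchanged. Let $\lambda^{(k)}_{\rm sec}$ be the optimal cost against this attacker with a secret clock.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all $r\ge2$ and integers $1\le k\le\log_2r$,*

$$c_0\,\Gamma(r^{1/k})\le\sup\frac{\lambda_{\rm pub}}{\lambda^{(k)}_{\rm sec}}\le3\,\Gamma(r^{1/k}),$$

*where the supremum is over zero-sum games. The lower bound holds with exponential attacking times and symmetric costs satisfying the triangle inequality. For $k=1$, such games achieve a ratio of $(1-o(1))\ln r/\ln\ln r$.*

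*Proof.* Put $\theta=r^{1/k}\ge2$.

*Upper bound.* As in the doubling method for contract algorithms [14], use slots of lengths $\theta,\theta^2,\dots,\theta^k$. Let $T'$ be the length of the longest intersection of $[0,T]$ with a slot, and let $M$ be the first slot attaining it. Then $\theta^{M-1}\le T'\le\theta^M$. The completed slots have total length at most $2T'$, so $T\le3T'$.

Let $\sigma_n$ be the law of $(J,T')$ restricted to the event $M=n$. In slot $n$, each type can use its best response to $\sigma_n$. Hence the attack loss is at least $\sum_nF(\sigma_n)$. Summing Lemma 3 over $n$ gives

$$(b+y)\,c(i,\sigma)+b\,(\mathbb Eh_J-h_i)\ge\lambda_{\rm pub}\,\mathbb ET/3$$

whenever $u_b(y)\le1/\theta$, where $c$ is now the stage cost against the stronger attacker. Telescoping proves the bound.

*Lower bound.* Let $n=\lfloor\log_2r\rfloor+1$ and $0<\mu\le1$. Take configurations $j=0,\dots,n-1$, with $t_j=2^j$ and $m_{ij}=\mu(t_i+t_j)/2$.

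Each configuration $j$ has two attacks that work only against it, both with exponential attacking times. The first has rate $1/\eta$ and $C=1$. The second has rate $\eta$ and $C=2/(\eta t_j)$. Their expected losses over time $s$ are at most $s$ and $s^2/t_j$, respectively. They converge to these values uniformly on $[0,r]$ as $\eta\to0$.

Consider the policy that draws $j$ with probability proportional to $1/t_j$ and stays for time $t_j$. Each attempt earns at most $\mathbb ET/n$, and migration costs $\mu\,\mathbb ET$ per stage. Thus $\lambda^{(k)}_{\rm sec}\le k/n+\mu$.

For public actions use $h_j=\mu t_j/2$, so that $m_{ij}+h_j-h_i=\mu t_j$. For an action $(q,s)$, the quantity $(c+\mathbb Eh_J-h_i)/s$ converges uniformly, as $\eta\to0$, to

$$v=\max_j\big(q_j\max\{1,s/t_j\}\big)+\mu\sum_jq_jt_j/s.$$

Therefore $q_j\le v\min\{1,\ t_j/s,\ s/(\mu t_j)\}$. At most $1+\log_2(1/\mu)$ indices have $1\le t_j/s\le1/\mu$. Over the other indices, the minima form two geometric tails, each with sum at most $2$. Since $\sum_jq_j=1$, we get $v\ge1/(5+\log_2(1/\mu))$. By (2), the supremum is at least

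$$\frac1{(k/n+\mu)\,(5+\log_2(1/\mu))}.$$

Taking $\mu=k/n$ gives $x/(10+2\log_2x)$, where $x=n/k\in[\log_2\theta,\,2\log_2\theta]$. This is at least $c_0\Gamma(\theta)$, by Theorem 1(c) for large $\theta$ and by $\Gamma(\theta)\le\theta$ for bounded $\theta$. For $k=1$, taking $\mu=1/(n\log_2n)$ gives the last claim. ∎

## 6 Computing Optimal Defenses

**Theorem 3.** *Consider zero-sum games with rational data, explicitly listed configurations and finitely supported attacking times.*

*(a) A policy attaining $\lambda_{\rm sec}$, with one deterministic period $\tau_{ij}$ for each transition, can be computed in polynomial time.*

*(b) Deciding whether $\lambda_{\rm pub}\le5$ is NP-hard, even with one attacker type, deterministic attacking times, equal migration costs and $r=2$.*

*Proof.* (a) Let $E$ consist of $1$, $r$ and the support points of the attacking times between them. Every $w_{a,j}$ is affine between consecutive points of $E$. Rounding $T$ at random to its two neighbors in $E$, preserving its mean, therefore changes no payoff. So we may assume $T\in E$.

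Over nonnegative measures $f_i=(f_{ijt})$ on $S\times E$, minimize

$$\sum_iF(f_i)+\sum_{i,j,t}m_{ij}f_{ijt}$$

subject to

$$\sum_{j,t}f_{ijt}=\sum_{j,t}f_{jit}\quad(i\in S),\qquad\sum_{i,j,t}t\,f_{ijt}=1.$$

With one auxiliary variable for each maximum in $F(f_i)$, this is a linear program of polynomial size. The long-run frequencies per unit time of any policy are feasible, and their objective value is the cost of the policy.

Conversely, take an optimal solution and normalize each nonzero $f_i$ to an action. The masses of the $f_i$ form an invariant measure, so its support is a union of recurrent classes. The objective is a weighted average of the costs of these classes. Keep the cheapest class and send every other configuration into it. Finally, replace $T$ at source $i$ by $\tau_{ij}=\mathbb E[T\mid J=j]$. Since $w_{a,j}$ is convex, the cost does not increase.

(b) Given a 3-SAT formula, introduce variables $x_1,\dots,x_n\in[0,1]$ with the usual linear clause inequalities. For $k<i$, introduce $y_{ik}\in[0,1]$ with

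$$x_i+x_k-1\le y_{ik}\le\min\{x_i,x_k\}.$$

For a parameter $\zeta\in[0,1]$, put

$$Q_i=\zeta-\sum_{k<i}2^{-k}x_k,\qquad P_i=\zeta x_i-\sum_{k<i}2^{-k}y_{ik},$$

and require

$$P_i\ge2^{-i}x_i,\qquad Q_i-P_i\le(2^{-i}-2^{-n})(1-x_i).$$

If $x_1,\dots,x_{i-1}$ are binary, then $P_i=x_iQ_i$. A fractional $x_i$ would give $2^{-i}\le Q_i\le2^{-i}-2^{-n}$, which is impossible. By induction, every solution is a satisfying assignment. Conversely, a satisfying assignment gives a solution with $\zeta=\sum_k2^{-k}x_k$ and $y_{ik}=x_ix_k$.

Let $N$ be the total number of $x$ and $y$ variables. Write the $j$th as $Np_j$, where $p$ is a distribution on $S=\{0,\dots,N\}$, and multiply every term free of these variables by $\sum_jp_j$. After scaling, the system becomes

$$\sum_j(A_{aj}+\zeta B_{aj})p_j\le0\quad\text{for every row }a,\qquad|A_{aj}|,|B_{aj}|\le1.$$

Make each row an attack, and set

$$m_{ij}=2,\qquad C_{a,j}=5+B_{aj},\qquad\xi_{a,j}=\frac{2+B_{aj}-A_{aj}}{C_{a,j}}\in[0,1].$$

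From every source, the public action with distribution $p$ and period $s=1+\zeta$ has stage cost

$$5s+\max_a\sum_j(A_{aj}+\zeta B_{aj})p_j.$$

Hence $\lambda_{\rm pub}$ is the minimum of this expression divided by $s$. It is at most $5$ exactly when the formula is satisfiable. ∎

Part (b) concerns exact optimization. It does not rule out approximation by a grid of periods, as in [9].

## 7 Numerical Evaluation

Formula (4) gives the following zero-sum prices, rounded to one decimal.

| $r$ | 2 | 10 | 26 | 100 |
|---|---|---|---|---|
| Arbitrary migration costs, $\Gamma(r)$ | 2.0 | 3.5 | 4.2 | 5.0 |
| Triangle inequality, $\Gamma_\triangle(r,1)$ | 1.5 | 2.3 | 2.6 | 3.1 |

The experiments of [9] allow periods in $[0.1,2.6]$, which corresponds to $r=26$. The entries are worst cases over all zero-sum games with the given range, not measurements on the data of [9].

## 8 Conclusions

We determined the exact worst-case cost of letting the attacker know the defending period. It is governed by the M/D/1 waiting-time distribution and grows as $\ln r/\ln\ln r$. In zero-sum games, this order of growth survives any fixed number of attempts per period, while about $\log_2r$ attempts reduce the price to a constant.

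Two questions remain open. One is the exact price against several attempts. The other is the price against an attacker who observes his own successes and keeps earlier footholds.
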